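\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\ba{{\mathbf a}}
\def\bb{{\mathbf b}}
\def\bc{{\mathbf c}}
\def\be{{\mathbf e}}
\def\bff{{\mathbf f}}
\def\bg{{\mathbf g}}
\def\bh{{\mathbf h}}
\def\bp{{\mathbf p}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bw{{\mathbf w}}
\def\one{{\mathbf 1}}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{proposition}{Proposition}

\title{Measurement complexity of top-$K$ iterative log thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malioutov and Aravkin proposed iterative log thresholding (ILT) as a more accurate alternative to iterative soft and hard thresholding. Their analysis takes the $M\times N$ sensing matrix to have spectral norm below one, and their noiseless experiments keep the $K$ largest coefficients at every step. We determine how many measurements ILT needs under these two choices. Recovering all $K$-sparse signals from all $K$-sparse starting points takes $\Theta(\min\{N,K\sqrt N\})$ measurements: no matrix does better, and an explicit matrix attains this order. Soft thresholding, run in the same way, needs only $O(K^2\log N)$.

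For rescaled Gaussian matrices we also analyze the start at zero. Suppose that $2\le k\le K\le 2k$, $K\le N^{1/10}$ and $K\log^5N\le M\le c\sqrt{KN\log N}$. With high probability there is then a $k$-sparse signal for which ILT never finds more than one of the non-zero entries. For $K=2k$ and spectral norm in $[\frac12,1)$, the upper end of this range is sharp up to a constant. Recovery is exact when the smoothing constant $\delta$ of the penalty is zero, and means error $O(\delta)$ otherwise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Our subject is the reconstruction of a sparse vector $\bx^*\in\rR^N$ from $M$ noiseless measurements $\by=A\bx^*$. Thresholding methods alternate a gradient step on the residual with a map that creates zeros. Iterative log thresholding \cite{ilt} obtains this map from the penalty $\lambda\sum_i\log(\delta+|x_i|)$, and takes the form
\begin{equation}
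\label{eqn:ILT}
\bz^n=\bx^n+A^T(\by-A\bx^n),\qquad \bx^{n+1}=\cL_\delta(\bz^n).
\end{equation}
The convergence analysis in \cite{ilt} assumes $\|A\|_2<1$, a condition that any matrix meets after rescaling. For noiseless data and a known bound $K$ on the sparsity, \cite{ilt} recommends resetting $\lambda$ at each step so that only the $K$ largest entries survive. With this top-$K$ rule, and $M=N/2$, ILT outperformed iterative soft and hard thresholding (IST and IHT) in simulations. It is natural to ask whether the analysis can be strengthened to a recovery guarantee with about $K\log N$ measurements.

We show that it cannot, and we find the correct order. With $\|A\|_2<1$ and the top-$K$ rule, recovery of every $K$-sparse signal from every $K$-sparse start requires $M\gtrsim\min\{N,K\sqrt N\}$ for \emph{every} matrix. An explicit matrix shows that this many measurements suffice. We then ask whether the obstruction disappears if one starts at zero and over-estimates the sparsity by up to a factor of two. For Gaussian matrices and $K\le N^{1/10}$ it does not. With the factor two and $\frac12\le\|A\|_2<1$, the threshold for recovering all signals has order $\sqrt{KN\log N}$.

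Several earlier results are close to ours. Maleki \cite{maleki} and Wang et al.\ \cite{wang} proved recovery guarantees for the top-$K$ rule with unit columns and step size at or near one. The condition $\|A\|_2<1$ corresponds instead to a step size below $M/N$.

The closest work is by Liu and Barber \cite{liu}, whose reciprocal thresholding operator coincides with top-$K$ log-thresholding at $\delta=0$. They characterize its worst case over objectives with a given restricted condition number. Their lower bound constructs a bad objective, so it leaves open what a well-designed matrix can achieve. At step size $M/N$, their guarantee for $k$-sparse signals needs a budget $K\gtrsim kN/M$. Our upper bounds allow $K=k$ and $K=2k$, and our first lower bound holds for all matrices.

The sensitivity of IHT to scaling is discussed in \cite{niht}, and its fixed points are related to the step size in \cite{cartis}. The scalar log-proximal problem is solved in \cite{prater}. A lower bound of order $K^2$ for Gaussian matrices in a different problem, $\ell_\infty$ recovery with adversarial noise, appears in \cite{chen}. Our proofs use Tropp's exact recovery coefficient and cumulative coherence \cite{tropp}, Welch's argument \cite{welch}, and chirp sequences \cite{alltop}.

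\section{ILT with the top-$K$ rule}
\label{S:rule}

Fix $1\le K<N$ and $\delta\ge0$. Given $\bz$, let $\tau$ be the $(K+1)$-st largest of the numbers $|z_i|$. The dead zone of log-thresholding ends at $\sqrt{2\lambda}-\delta$, so the top-$K$ rule sets\footnote{The footnote describing the rule in \cite{ilt} has denominator $4$. The dead zone stated in that paper requires $2$.} $\lambda=(\tau+\delta)^2/2$. This gives
\begin{equation}
\label{eqn:L}
\cL_\delta(\bz)_i=
\begin{cases}
\frac12\,\mathrm{sign}(z_i)\left(|z_i|-\delta+\sqrt{(|z_i|+\delta)^2-(\tau+\delta)^2}\right), & |z_i|>\tau,\\
0, & \text{otherwise.}
\end{cases}
\end{equation}
From now on ILT means (\ref{eqn:ILT}) with this operator.

We record three properties. First, let $\bx=\cL_0(\bz)$ and $|z_i|>\tau$. Then $x_i$ has the sign of $z_i$, $|x_i|\ge|z_i|/2$, and $|z_i|=|x_i|+\tau^2/(4|x_i|)$. Therefore
\begin{equation}
\label{eqn:shrink}
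|z_i-x_i|\le\frac{\tau^2}{2|z_i|}\le\frac\tau2,\qquad x_i^2+\frac{\tau^2}2\le z_i^2 .
\end{equation}
Second, the square root in (\ref{eqn:L}) equals $\sqrt{|z_i|-\tau}\sqrt{|z_i|+\tau+2\delta}$. It exceeds its value at $\delta=0$ by an amount in $[0,\delta]$, so
\begin{equation}
\label{eqn:delta}
\|\cL_\delta(\bz)-\cL_0(\bz)\|_\infty\le\delta/2 .
\end{equation}
Third, ILT is homogeneous: multiplying $\bx^*$, $\bx^0$ and $\delta$ by a positive number multiplies all iterates by that number.

We say that ILT \emph{recovers} a class of signals if there is a finite constant $C_A$ such that
\[
\limsup_{n\to\infty}\|\bx^n-\bx^*\|_2\le C_A\,\delta
\]
for every $\bx^*$ in the class and every $K$-sparse $\bx^0$. For $\delta=0$ this is exact recovery. We call $A$ \emph{$K$-reliable} if ILT recovers the class of vectors with at most $K$ non-zero entries.

\section{Measurements for log-thresholding}
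\label{S:main}

Write $\ba_i$ for the columns of $A$. The cumulative coherence of $A$ is
\[
\mu_1(K)=\max_j\ \max_{|S|=K,\ j\notin S}\ \sum_{i\in S}\frac{|\ba_i^T\ba_j|}{\|\ba_i\|_2\|\ba_j\|_2}.
\]
An informal calculation suggests the answer. Suppose that the columns have squared norm $\eta\approx M/N$. A missed coefficient of size one produces a threshold $\tau\approx\eta$. A wrong coefficient $x$ that receives interference $\gamma$ then gains about $\eta(\gamma-x)$ from the gradient step, and loses $\tau^2/(4x)$ to thresholding. The two effects can balance once $\gamma\gtrsim\sqrt\eta$. Errors on $K$ coefficients can generate interference $K/\sqrt M$, and equating this with $\sqrt{M/N}$ gives $M=K\sqrt N$.

\subsection{Recovery from every start}

The following result is proved in Section \ref{S:proofs}.

\begin{proposition}
\label{thm:main}
Let $1\le K<N$ and $\delta\ge0$. Let $M^*$ be the least $M$ for which some $A\in\rR^{M\times N}$ with $\|A\|_2<1$ is $K$-reliable. Then
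\[
\min\left\{\frac N{512},\ \frac{K\sqrt N}{23}\right\}\le M^*\le\min\left\{N,\ 24K\sqrt N\right\}.
\]
Moreover, suppose that $\|A\|_2<1$ and that all columns have norm $\sqrt\eta$, where $0<\eta\le1/256$. Then $\mu_1(K)\le\sqrt\eta/4$ is sufficient for $K$-reliability, and $\mu_1(K)\le16\sqrt\eta$ is necessary.
\end{proposition}

The lower bound makes no assumption on the column norms, the coherence or the restricted isometry constants. The second statement shows that, for short columns of equal norm, an easily computed quantity decides global recovery up to a constant factor.

\section{Gaussian matrices and the zero start}
\label{S:gauss}

The lower bound above comes from spurious fixed points, which need not attract other iterates. It also lets the signal use the whole budget $K$. For Gaussian matrices, a polynomial lower bound remains when we start at zero and leave spare room in the budget.

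\begin{proposition}
\label{thm:gauss}
There are absolute constants $c,C>0$ with the following property. Let $2\le k\le K\le2k$, $K\le N^{1/10}$ and $\delta\ge0$. Let $\Phi\in\rR^{M\times N}$ have independent $\mathcal N(0,1/M)$ entries, and let $A=\sqrt\eta\,\Phi$, where $\eta>0$ may depend on $\Phi$. Each statement below holds with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $K\log^5N\le M\le c\sqrt{KN\log N}$ and $\|A\|_2<1$. Then there is a signal with exactly $k$ non-zero entries such that, from $\bx^0=0$, all iterates $\bx^n$ with $n\ge1$ have the same support, and this support contains only one of the $k$ entries. The missed entries can be taken arbitrarily large compared with $\delta$.
\item[(b)] Let $q=\max\{1,k/(K-k+1)\}$. If $C\sqrt{qKN\log N}\le M\le N$ and $\frac12\le\|A\|_2<1$, then ILT recovers all $k$-sparse signals from every $K$-sparse start.
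\end{enumerate}
\end{proposition}

For $K=2k$ we have $q=1$, and the two bounds agree up to a constant, including the logarithm.

\section{Comparisons and scope}
\label{S:compare}

Consider IST with the same top-$K$ rule and equal-norm columns. We check after Proposition \ref{prop:contract} that it recovers all $K$-sparse signals whenever $\mu_1(K)<\frac12$, however small the columns are. A rescaled random sign matrix has this property with $M=O(K^2\log N)$. For fixed $K$, therefore, global recovery under $\|A\|_2<1$ takes $O(\log N)$ measurements with IST and $\Theta(\sqrt N)$ with ILT. In this sense the ranking observed in \cite{ilt} is reversed at strong undersampling.

The normalization is essential to our lower bounds. With an unscaled Gaussian matrix ($\eta=1$) and $K=2k$, Proposition \ref{prop:contract} gives recovery from $O(k\log N)$ measurements, in line with \cite{liu}. Rescaling the matrix to meet the hypothesis of \cite{ilt} thus costs a power of $N$.

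All our lower bounds concern worst-case signals, and do not conflict with the simulations in \cite{ilt}. The signal in Proposition \ref{thm:gauss}(a) depends on the matrix, and its largest entry is $N$ times its smallest. For $K=k$, parts (a) and (b) of that proposition differ by a factor $\sqrt K$. We make no claim about typical signals or about other schedules for $\lambda$.

\section{Convergence and failure of ILT}
\label{S:proofs}

Throughout, $\bh=\bx^*-\bx$ denotes the error.

\subsection{A contraction}

The second inequality in (\ref{eqn:shrink}) says that a large threshold forces wrong coefficients to decrease. We use this decrease to pay for the bias on the correct coefficients.

\begin{proposition}
\label{prop:contract}
Let $A=\sqrt\eta\,\Phi$ with $0<\eta\le1$, let $E=\Phi^T\Phi-I$, and let $1\le k\le K$. ILT recovers all $k$-sparse signals under either of the following conditions.
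\begin{enumerate}
\item[(i)] $\Phi$ has unit columns and $\kappa:=\mu_1(K)\le\frac14\sqrt\eta$.
\item[(ii)] All principal submatrices of $E$ of order at most $3K+1$ have norm at most $\kappa\le\frac14\sqrt{\eta/q}$, where $q=\max\{1,k/(K-k+1)\}$.
\end{enumerate}
For $\delta=0$ the error is $O((1-\eta/4)^{n/2})$.
\end{proposition}

{\it Proof:} First let $\delta=0$. Choose a set $S$ of size $k$ containing the support of $\bx^*$. Let $\alpha$ and $\beta$ be the norms of $\bh$ on $S$ and off $S$. We use the $\ell_\infty$-norm in case (i) and the $\ell_2$-norm in case (ii). Primes denote values after one step. Put $\theta=\eta(1-\kappa)$ and $\rho=1-\theta$, and put $q=1$ in case (i). We claim that for some $t\ge0$,
\begin{equation}
\label{eqn:rec}
\alpha'\le\rho\alpha+\eta\kappa\beta+\sqrt q\,t,\qquad
\beta'^2+\frac{t^2}2\le(\rho\beta+\eta\kappa\alpha)^2 .
\end{equation}
Both inequalities use $\bx^*-\bz=(1-\eta)\bh-\eta E\bh$. The first also uses $\|\bx'-\bz\|_\infty\le\tau$.

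In case (i), take $t=\tau$. We have $\|E\bh\|_\infty\le\kappa(\alpha+\beta)$, which gives the first inequality. It also gives $Z:=\max_{j\notin S}|z_j|\le\rho\beta+\eta\kappa\alpha$. Since $|S|\le K$, we have $Z\ge\tau$. By (\ref{eqn:shrink}), every $j\notin S$ then satisfies $x_j'^2+\tau^2/2\le Z^2$.

In case (ii), take $t=\tau\sqrt{K-k+1}$. The first inequality follows from $\sqrt k\,\tau\le\sqrt q\,t$. Let $J$ index the $K+1$ largest entries of $\bz$. Then $J$ contains the support of $\bx'$, and $|J\setminus S|\ge K-k+1$. Each $j\in J$ satisfies $x_j'^2+\tau^2/2\le z_j^2$. Sum over $J\setminus S$ and use $\|\bz_{J\setminus S}\|_2\le\rho\beta+\eta\kappa\alpha$ to obtain the second inequality.

Now apply $(\rho a+b)^2\le\rho a^2+b^2/\theta$ to (\ref{eqn:rec}):
\[
\alpha'^2\le\rho\alpha^2+\frac{2\eta^2\kappa^2\beta^2+2qt^2}\theta,\qquad
\beta'^2+\frac{t^2}2\le\rho\beta^2+\frac{\eta^2\kappa^2\alpha^2}\theta .
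\]
In $V=\alpha^2+(4q/\theta)\beta^2$ the terms containing $t$ cancel, and
\[
V'\le\left(\rho+\frac{4q\kappa^2}{(1-\kappa)^2}\right)\alpha^2+\left(\rho+\frac{\eta^2\kappa^2}{2q}\right)\frac{4q}\theta\beta^2\le\left(1-\frac\eta4\right)V .
\]
The last step uses $\rho\le1-3\eta/4$ and the fact that both corrections to $\rho$ are at most $4\eta/9$.

Finally, $\sqrt V$ is a norm of $\bh$. For $\delta>0$, inequality (\ref{eqn:delta}) adds $O(\delta)$ to it at each step, and the iterates remain $K$-sparse. The limiting error is therefore $O(\delta)$. $\square$

For soft thresholding with unit columns in $\Phi$, the same $\ell_\infty$ argument gives $\alpha'\le\rho\alpha+\eta\kappa\beta+\tau$ and $\beta'+\tau\le\rho\beta+\eta\kappa\alpha$. Hence $\alpha+\beta$ contracts by the factor $1-\eta(1-2\kappa)$. This proves the claim about IST in Section \ref{S:compare}.

\medskip
{\it Upper bound in Proposition \ref{thm:main}.} The sufficient condition is case (i). In particular $A=I/2$ is $K$-reliable, so $M^*\le N$.

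Suppose that $24K\sqrt N<N$, and choose a prime $p$ with $6K\sqrt N<p\le12K\sqrt N$. For $a,b\in\mathbb Z_p$ consider the vectors
\[
\left(p^{-1/2}e^{2\pi i(at^2+bt)/p}\right)_{t\in\mathbb Z_p}.
\]
Each value of $a$ gives an orthonormal basis of $\mathbb C^p$. By the quadratic Gauss sum, vectors in different bases have inner products of modulus $p^{-1/2}$. Take $N$ vectors from $\lceil N/p\rceil\le p$ of the bases, and stack their real and imaginary parts to form $\Phi\in\rR^{2p\times N}$. This matrix has unit columns, $\mu_1(K)\le K/\sqrt p$, and $\|\Phi\|_2^2\le\lceil N/p\rceil<2N/p$.

With $\eta=p/(2N)$ we get $\|A\|_2<1$. Condition (i) holds because $p\ge4\sqrt2K\sqrt N$. Thus $M^*\le2p\le24K\sqrt N$. $\square$

\subsection{Spurious fixed points}

\begin{proposition}
\label{prop:fixed}
Let $\bg=A^TA\bh$ and $\tau=\|\bg\|_\infty$. Suppose that $0<|g_i|<\tau/2$ on a set $\Lambda$ of size $K$. Define $\bx$ to be zero off $\Lambda$, and
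\begin{equation}
\label{eqn:fixed}
x_i=\mathrm{sign}(g_i)\left(\frac{(\tau+\delta)^2}{4|g_i|}-\delta\right),\qquad i\in\Lambda .
\end{equation}
Then $\bx$ is a fixed point of ILT for the signal $\bx^*=\bx+\bh$.
\end{proposition}

{\it Proof:} The bracket in (\ref{eqn:fixed}) exceeds $(\tau+\delta)^2/(2\tau)-\delta>0$. For $i\in\Lambda$ put $u=|x_i|+\delta$ and $v=|g_i|$. Then $4uv=(\tau+\delta)^2$ and $u>v$. So $\bz=\bx+\bg$ satisfies $|z_i|+\delta=u+v>\tau+\delta$.

Off $\Lambda$ we have $\bz=\bg$, and the maximum $\tau$ of $|\bg|$ is attained there. Hence the threshold is $\tau$, and the retained set is $\Lambda$. The square root in (\ref{eqn:L}) equals $u-v$, which gives $\cL_\delta(\bz)_i=x_i$. $\square$

The next proposition is the main step. Its conclusion compares the regression coefficients of a column with the \emph{length} of the regression residual. This is much stronger than the usual exact recovery condition when the columns are short.

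\begin{proposition}
\label{prop:erc}
Suppose that $\|A\|_2<1$ and that $A$ is $K$-reliable. Then any $K+1$ columns are linearly independent. Moreover, for $|S|=K$ and $j\notin S$,
\[
\|A_S^\dagger\ba_j\|_1\le8\,\mathrm{dist}(\ba_j,\mathrm{range}\,A_S).
\]
\end{proposition}

{\it Proof:} A dependence among $K+1$ columns gives two distinct $K$-sparse signals with the same measurements. Large multiples of them cannot both be recovered. This proves independence.

By homogeneity, reliability for one $\delta>0$ implies reliability for all $\delta>0$ with the same constant. To reach a contradiction it is therefore enough to produce, for all small $\delta\ge0$, a fixed point whose distance from a $K$-sparse signal is bounded below independently of $\delta$.

For $\bv\in\rR^S$ let $\bh_\bv$ equal $(A_S^TA_S)^{-1}\bv$ on $S$ and zero elsewhere. The vector $A^TA\bh_\bv$ equals $\bv$ on $S$. We first claim that
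\begin{equation}
\label{eqn:two}
\|A^TA\bh_\bv\|_\infty\le2\qquad\text{whenever }\|\bv\|_\infty\le1 .
\end{equation}
If this fails, then by continuity it fails for some $\bv$ with no zero entry. Proposition \ref{prop:fixed} with $\Lambda=S$ then gives a fixed point with error $\bh_\bv$, for a signal supported in $S$. This is a contradiction.

Now put $\bc=A_S^\dagger\ba_j$, $\bb=\ba_j-A_S\bc$ and $\varrho=\|\bb\|_2\in(0,1)$. Suppose that $\|\bc\|_1>8\varrho$. Fix $l\in S$. Choose $\bv$ with the signs of $\bc$ (arbitrary where $c_i=0$), with $|v_l|=1$, and with all other magnitudes slightly below $\frac12$, so that
\[
\beta:=\bc^T\bv>4\varrho .
\]
For $t\ge0$ let $\bh(t)=\bh_\bv+t\bc-t\be_j$, where $\bc$ is extended by zeros. Then $A\bh(t)=A\bh_\bv-t\bb$. Put $\bg(t)=A^TA\bh(t)$ and $\tau(t)=\|\bg(t)\|_\infty$. By (\ref{eqn:two}) and $\|A\|_2<1$,
\[
\bg(t)_S=\bv,\qquad g_j(t)=\beta-t\varrho^2,\qquad 1\le\tau(t)\le2+t\varrho .
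\]
Consider the continuous function
\[
(t+\delta)\,g_j(t)-\tfrac14(\tau(t)+\delta)^2 .
\]
At $t=2/\varrho$ we have $tg_j(t)=2\beta/\varrho-4>4\ge\tau(t)^2/4$, so the function is positive there for small $\delta$. At $t=\beta/\varrho^2>2/\varrho$ it is negative. Let $t$ be a root between these two points. There $\tau\le2t\varrho$, and so
\[
0<g_j=\frac{(\tau+\delta)^2}{4(t+\delta)}\le\frac\tau2\,\varrho\,(1+\delta)^2<\frac\tau2
\]
for small $\delta$.

Apply Proposition \ref{prop:fixed} with $\Lambda=(S\setminus\{l\})\cup\{j\}$. Formula (\ref{eqn:fixed}) gives $x_j=t=-h_j$. Thus $\bx^*=\bx+\bh$ is supported in $S$, while the fixed point $\bx$ has error at least $t\ge2$. This is a contradiction. $\square$

\medskip
{\it Lower bound in Proposition \ref{thm:main}.} Let $A$ be $K$-reliable with $\|A\|_2<1$. Take a set $T$ of $K+1$ columns, each of norm at most $\nu\le1/16$. Let $H=(A_T^TA_T)^{-1}$. For $j\in T$, define $\bc$ and $\varrho$ as above with $S=T\setminus\{j\}$. Block inversion gives
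\[
H_{jj}=\varrho^{-2}\ge\nu^{-2},\qquad H_{ji}=-c_i\,\varrho^{-2}\quad(i\ne j).
\]
The matrix $R_{ji}=H_{ji}/\sqrt{H_{jj}H_{ii}}$ is positive definite with unit diagonal. By Proposition \ref{prop:erc},
\[
\sum_{i\ne j}|R_{ji}|\le\frac{\nu\|\bc\|_1}\varrho\le8\nu\le\frac12 .
\]
By the Neumann series, $R^{-1}-I$ has absolute row sums at most $16\nu$. The diagonal entries of $R^{-1}$ are at least one. Also, $R^{-1}$ is the Gram matrix of positive multiples of the columns in $T$. Writing $\Gamma_{ji}$ for the cosine between $\ba_j$ and $\ba_i$, we conclude that
\begin{equation}
\label{eqn:babel}
\sum_{i\in T\setminus\{j\}}|\Gamma_{ji}|\le16\nu .
\end{equation}
With $\nu=\sqrt\eta$, this is the necessary condition in Proposition \ref{thm:main}.

Now assume $M\le N/512$, and put $\nu=\sqrt{2M/N}\le1/16$. Since $\|A\|_F^2\le M$, the number $n$ of columns of norm at most $\nu$ satisfies $n\ge N/2\ge256M$. Independence gives $M\ge K+1$, so (\ref{eqn:babel}) applies to these columns.

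Let $\Gamma$ be their $n\times n$ matrix of cosines. In each row, the $K$ largest off-diagonal magnitudes have sum at most $16\nu\le1$, and each remaining one is at most $16\nu/K$. The matrix $\Gamma$ is positive semidefinite, with trace $n$ and rank at most $M$. Therefore
\[
\frac{n^2}M\le\|\Gamma\|_F^2\le n\left(2+\frac{256\,n\nu^2}{K^2}\right),
\qquad\text{so}\qquad
\frac1M\le\frac1{128M}+\frac{512M}{K^2N}.
\]
This gives $M\ge K\sqrt N/23$. $\square$

\subsection{Trapping the iteration started at zero}

Put $L=\log N$, $\sigma=\sqrt{L/M}$ and $E=\Phi^T\Phi-I$. We use the following standard facts \cite[Ch.~9]{fr}, which hold with probability tending to one. For an absolute constant $C_0$, all principal submatrices of $E$ of order at most $3K+1$ have norm at most
\[
\kappa:=C_0\sqrt K\,\sigma,
\]
provided $\kappa<1$. For $M\le N$ we also have $\max\{1,N/(2M)\}\le\|\Phi\|_2^2\le9N/M$.

In the setting of Proposition \ref{thm:gauss}(b) these facts give $M/(36N)\le\eta\le1$. Condition (ii) of Proposition \ref{prop:contract} then holds if $C$ is large. This proves part (b).

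For part (a) take $c=10^{-3}$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in the parameters and in the iteration number. The hypotheses imply, for large $N$,
\begin{equation}
\label{eqn:sizes}
\kappa=O(L^{-2}),\qquad M\le N^{0.56},\qquad \eta\le\frac{2M}N\le\min\{2c^2K\sigma^2,\ N^{-0.44}\}.
\end{equation}
Changing the sign of a column only changes the sign of the corresponding coordinate of the signal and of the iterates. We may therefore do so freely.

The signal will have one large entry, in position $1$. This entry draws a set $W$ of wrong indices into the support. Small entries on a set $U$ then hold them there.

\begin{proposition}
\label{prop:sets}
Under the hypotheses of Proposition \ref{thm:gauss}(a), the following holds with probability tending to one, after changing column signs. There are disjoint sets $\{1\}$, $W$, $U$ with $|W|=K-1$ and $|U|=k-1$. With
\[
S=\{1\}\cup W,\quad G=E_{SS},\quad \bw=E_{SU}\one,\quad m=\min_{j\in W}E_{j1},\quad \gamma=0.1\,\sigma\sqrt{k-1},
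\]
they satisfy:
\begin{enumerate}
\item[(G1)] $m\ge\sigma$, and $|E_{l1}|\le m-N^{-1/2}$ for $l\notin S$.
\item[(G2)] $w_j\ge\gamma$ for $j\in W$.
\item[(G3)] Uniformly in $i\ge1$, $l\ne1$ and $j\in W$,
\[
|E_{lS}G^i\be_1|=O(i\sqrt L\,\sigma\kappa^i),\qquad |(G^i\bw)_j|=O(i\sqrt L\,\kappa^{i+1}).
\]
\end{enumerate}
\end{proposition}

{\it Proof:} Let $\phi_j$ be the columns of $\Phi$, and let $\hat\phi=\phi_1/\|\phi_1\|_2$. Choose signs so that, for $j\ge2$,
\[
\phi_j=\xi_j\hat\phi+\psi_j,\qquad \xi_j\ge0,\quad\psi_j\perp\hat\phi .
\]
Condition on $\phi_1$ and $\xi$. The $\psi_j$ are then independent isotropic Gaussian vectors in $\hat\phi^\perp$.

Let $W$ index the $K-1$ largest $\xi_j$, and let $\Psi$ have columns $\psi_j$, $j\in W$. Put $\bff=\Psi\xi_W/\|\Psi\xi_W\|_2$. Let $U$ index the $k-1$ largest of the numbers $\zeta_l=\psi_l^T\bff$, $l\notin S$.

A standard normal variable exceeds $a\sqrt L$ with probability $N^{-a^2/2+o(1)}$. Since $K\le N^{0.1}$, with probability tending to one the $K$ largest $\xi_j$ lie in $[1.3\sigma,1.5\sigma]$, and $\zeta_l\ge1.3\sigma$ on $U$.

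\emph{Proof of (G1).} Condition on the $K$-th largest of the half-normal variables $\sqrt M\xi_j$. The $K-1$ larger ones, in random order, are independent half-normals conditioned to exceed it. The hazard rate at $y\ge0$ is at most $y+1$. So one of them lies within $N^{-1/5}$ of the $K$-th largest with probability $O(KN^{-1/5}\sqrt L)=o(1)$. Now $E_{j1}=\|\phi_1\|_2\xi_j$, $\|\phi_1\|_2=1+o(1)$ and $M\le N^{0.56}$, which gives (G1).

\emph{A symmetry.} Let $Q$ be an orthogonal matrix on $\rR^W$ that fixes $\xi_W$. Replacing $\Psi$ by $\Psi Q$ preserves the conditional distribution. It leaves $\bff$ and $U$ unchanged, and replaces $\Phi_W$ by $\Phi_WQ$. It therefore multiplies each of the vectors
\[
(G^i\be_1)_W,\qquad (G^i\bw)_W,\qquad (\Psi^T\Psi-I)\xi_W
\]
by $Q^T$. For any such vector $\bv$, the component orthogonal to $\xi_W$ thus has a rotation invariant distribution in a space of dimension $K-2$. (For $K=2$ this component vanishes.)

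A uniform unit vector in dimension $d$ has inner product above $t/\sqrt d$ in magnitude with a given unit vector with probability at most $2e^{-t^2/2}$. Take $t=2i\sqrt L$, with $i=1$ for the third vector, and sum over coordinates and over $i\ge1$. The component of $\bv$ along $\xi_W$ has entries $O(\|\bv\|_2/\sqrt K)$, because the entries of $\xi_W$ are comparable. So with probability tending to one, all these vectors satisfy
\begin{equation}
\label{eqn:flat}
\|\bv\|_\infty=O(i\sqrt{L/K})\,\|\bv\|_2 .
\end{equation}

\emph{Proof of (G3).} For rows in $W$, use (\ref{eqn:flat}) with $\|G^{i+1}\be_1\|_2\le\kappa^{i+1}$ and $\|G^i\bw\|_2\le\kappa^{i+1}\sqrt K$.

For $l\notin S$ we have $E_{lS}G^i\be_1=\xi_l\hat\phi^T\bv+\psi_l^T\bv$, where $\bv=\Phi_SG^i\be_1$. This vector has norm at most $2\kappa^i$ and is conditionally independent of $\psi_l$. The first term is at most $1.5\sigma\|\bv\|_2$ in magnitude. The second exceeds $2i\sigma\|\bv\|_2$ in magnitude with probability at most $2N^{-2i^2}$. A union bound over $l$ and $i$ proves (G3).

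\emph{Proof of (G2).} We have $\|\Psi^T\Psi-I\|_2\le\kappa+\|\xi_W\|_2^2=O(\kappa)$. By (\ref{eqn:flat}), the entries of $(\Psi^T\Psi-I)\xi_W$ are $O(\sqrt L\kappa\sigma)=o(\sigma)$. Hence, for $j\in W$,
\[
\psi_j^T\bff=\frac{\xi_j+o(\sigma)}{(1+o(1))\|\xi_W\|_2}\ge\frac{1.3-o(1)}{1.5\sqrt{K-1}} .
\]
Condition also on $\Psi$ and $\zeta$. Then
\[
w_j=\xi_j\sum_{l\in U}\xi_l+(\psi_j^T\bff)\sum_{l\in U}\zeta_l+Y_j,
\]
where $Y_j$ is a centered Gaussian with variance at most $(k-1)\|\phi_j\|_2^2/M$.

The first term is non-negative. The second is at least $0.6\,\sigma\sqrt{k-1}$, since $K-1\le3(k-1)$ and $1.3^2/(1.5\sqrt3)>0.65$. Finally, $Y_j<-0.5\,\sigma\sqrt{k-1}$ has probability at most $N^{-1/8+o(1)}$. A union bound over the fewer than $N^{0.1}$ indices in $W$ proves (G2). $\square$

\medskip
{\it Proof of Proposition \ref{thm:gauss}(a).} Let $\epsilon=1/N$ and $\bx^*=\be_1+\epsilon\one_U$. By homogeneity we may assume $\delta\le\eta^2\epsilon^2$; for the original $\delta$, any sufficiently large multiple of $\bx^*$ is then the required signal. Put
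\[
r_n=(1-\eta)^n,\qquad \omega_n=mr_n+\epsilon\gamma,\qquad D=1+2\kappa\sqrt K,\qquad \chi=145\,\eta D^2/\gamma^2 .
\]
We have $\gamma^2\ge K\sigma^2/400$, and $\gamma$ has the same order as $\kappa$. By (\ref{eqn:sizes}), $\eta/\gamma^2\le800c^2$. Using $D^2\le2+8\kappa^2K$, we get
\begin{equation}
\label{eqn:chi}
\chi\le0.232+O(\eta K)\le0.3,\qquad
\kappa\sqrt K\chi=O\big(\sqrt{\eta K}+\eta K^{3/2}\big)=o(1).
\end{equation}

Let $n_1$ be the first $n$ with $mr_n<10D\epsilon$. Since $10D\epsilon/m=o(1)$ and $r_n\ge e^{-2n\eta}$, we have $n_1\eta\ge1$. Write $\bp^t=(\bz^t-\bx^{t+1})_S$. We prove the following by induction on $n$.
\begin{enumerate}
\item[(I1)] For $t<n$, the iterate $\bx^{t+1}$ has support $S$, and $\|\bp^t\|_\infty\le3\eta mr_t/(t+1)+\chi\eta\epsilon\gamma$.
\item[(I2)] For $j\in S$, we have $x_j^n\ge0.3\,n\eta mr_{n-1}$ if $n\le n_1$, and $x_j^n\ge\epsilon\gamma/2$ if $n\ge n_1$.
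\end{enumerate}
Both hold at $n=0$. Assume that they hold at $n$. The gradient step is
\[
\bz^n=(1-\eta)\bx^n+\eta F,\qquad F=\bx^*+E\bh^n .
\]

\emph{Step 1: bounds on $F$.} Let $B=(1-\eta)I-\eta G$ and $s=n\eta$. By (I1), $\bh_S^{t+1}=B\bh_S^t-\eta\epsilon\bw+\bp^t$ for $t<n$. Hence $\bh^n_U=\epsilon\one$ and
\begin{equation}
\label{eqn:three}
\bh^n_S=B^n\be_1-\epsilon\eta\sum_{t<n}B^t\bw+\bu,\qquad \bu=\sum_{t<n}B^{n-1-t}\bp^t .
\end{equation}
We treat the three terms in turn.

In the binomial expansion of $B^n$, the coefficient of $G^i$ is at most $r_n(2s)^i/i!$ in magnitude. By (G3), for $l\ne1$,
\begin{equation}
\label{eqn:err1}
E_{lS}B^n\be_1=r_nE_{l1}+O\big(r_n\sigma\sqrt L\,s\kappa\,e^{2s\kappa}\big).
\end{equation}

Next, $\eta\sum_{t<n}B^t=\sum_ic_i(-G)^i$, where $c_i=\sum_{t<n}\binom ti\eta^{i+1}(1-\eta)^{t-i}\in[0,1]$. Take the second term of (\ref{eqn:three}) together with $\bh^n_U$. By (G3), they contribute
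\[
\epsilon w_j+O(\epsilon\sqrt L\kappa^2)=\epsilon w_j+o(\epsilon\gamma)
\]
to $F_j$ for $j\in W$. Their joint Euclidean norm is at most $2\epsilon\sqrt K$, so they contribute at most $2\epsilon\kappa\sqrt K$ in magnitude to any entry of $F$.

For the third term, use $\|B\|_2\le\min\{1-\eta/2,\ (1-\eta)e^{2\eta\kappa}\}$ and $\eta\sum_{t<n}(t+1)^{-1}\le2\sqrt{\eta s}$. By (I1) and (\ref{eqn:chi}), its contribution to any entry of $F$ is at most
\begin{equation}
\label{eqn:err2}
\kappa\|\bu\|_2=O\big(mr_n\kappa\sqrt{\eta Ks}\,e^{2s\kappa}\big)+o(\epsilon\gamma).
\end{equation}

The $O(\cdot)$ terms in (\ref{eqn:err1}) and (\ref{eqn:err2}) are both $O(mr_n\kappa\sqrt L(1+s)e^{2s\kappa})$. If $s\le4L$, this is $o(mr_n)$, because $\kappa=O(L^{-2})$. If $s>4L$, it is $O(N^{-3})=o(\epsilon\gamma)$, because $r_n\le e^{-s}$. So all the error terms are $o(\omega_n)$, uniformly in $n$. Also $F_1\ge1-\kappa\|\bh^n\|_2=1-o(1)$, while $\omega_n=o(1)$. With (G1) and (G2) we obtain
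\begin{equation}
\label{eqn:force}
\min_{j\in S}F_j\ge0.9\,\omega_n,\qquad
Z:=\max_{l\notin S}|z_l^n|\le1.01\,\eta\,(mr_n+D\epsilon).
\end{equation}
If $z^n_j>Z$ for all $j\in S$, then $\tau=Z$ and the retained set is $S$. In that case (\ref{eqn:shrink}) and (\ref{eqn:delta}) give
\begin{equation}
\label{eqn:p}
|p^n_j|\le\frac{Z^2}{2z^n_j}+\frac\delta2\le\frac Z2+\frac\delta2 .
\end{equation}

\emph{Step 2: the case $n<n_1$.} By (\ref{eqn:force}) and (I2),
\[
Z\le1.15\,\eta mr_n,\qquad z^n_j\ge(0.3n+0.9)\,\eta mr_n\quad(j\in S).
\]
So $z^n_j>Z$ when $n\ge1$. When $n=0$, (G1) and (G2) give directly $F_j\ge m$ on $S$, and $|F_l|\le m-N^{-1/2}+D\epsilon<m$ off $S$. Thus (\ref{eqn:p}) applies in both cases.

Its first bound gives (I1) for $t=n$, since $\delta\le\chi\eta\epsilon\gamma$. Its second bound gives $|p_j^n|\le0.6\,\eta mr_n$, and hence $x^{n+1}_j\ge0.3(n+1)\eta mr_n$. If $n+1=n_1$, this is at least $3n_1\eta D\epsilon\ge\epsilon\gamma/2$. So (I2) holds at $n+1$.

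\emph{Step 3: the case $n\ge n_1$.} Now (\ref{eqn:force}) and (I2) give
\[
Z\le12\,\eta D\epsilon,\qquad z^n_j\ge\tfrac12\epsilon\gamma+0.4\,\eta\epsilon\gamma\quad(j\in S).
\]
Since $\chi\le0.3$ and $\gamma\le1\le D$, we have $12\eta D<\gamma/2$. So $z^n_j>Z$, and (\ref{eqn:p}) gives
\[
|p^n_j|\le\frac{144\,\eta^2D^2\epsilon}\gamma+\frac\delta2\le\chi\eta\epsilon\gamma\le0.3\,\eta\epsilon\gamma .
\]
Therefore $x^{n+1}_j\ge\epsilon\gamma/2$, and both (I1) and (I2) hold at $n+1$.

The support is thus $S$ for all $n\ge1$, and none of the $k-1$ entries in $U$ is ever selected. $\square$

\end{document}
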